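# THE SIZE OF SEMIDEFINITE FORMULATIONS IN BILINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We ask how large a convex program must be in order to replace the following nonconvex one.

PROBLEM BLP. Maximize

$$F(x,y)=a^{T}x+b^{T}y+y^{T}Qx \tag{1.1}$$

subject to $x\in X$ and $y\in Y$, where $X$ and $Y$ are nonempty polyhedra.

Czochralska [7] characterized the objectives that are bounded above and gave a finite algorithm. In its last stage the algorithm runs through the vertices of $X$ and solves a linear program over $Y$ for each one visited. She doubted Altman's claim [1] that linear programming alone suffices, and she showed that his optimality condition is not necessary. This raises a question about each individual constraint set: can its structure be used to avoid listing the vertices?

The function (1.1) is linear on

$$H(X,Y)=\operatorname{conv}\{(x,y,yx^{T})\mid x\in X,\ y\in Y\}.$$

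A *description of order $r$* of a convex set represents it as $\{\pi(u)\mid G(u)\succeq0\}$, where $\pi$ is an affine map and $G$ is an affine function whose values are symmetric $r\times r$ matrices. A linear program with $r$ inequalities corresponds to a diagonal $G$. A *formulation* of the pair $(X,Y)$ is a description of a set lying between $H(X,Y)$ and its closure. It gives the optimal value of problem BLP for every objective.

Suppose that $X$ is a polytope with vertices $x^1,\dots,x^v$ and that $Y=\{y\mid By\le d\}$ is a polytope given by $m$ inequalities. Listing the vertices gives the linear formulation of Balas [4]:

$$H(X,Y)=\Big\{\sum_i\big(\lambda_ix^i,\ y^i,\ y^i(x^i)^T\big)\ \Big|\ By^i\le\lambda_id,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}. \tag{1.2}$$

Its order is $v(m+1)$.

We prove that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $X\subset\mathbb R^n$, $n\ge2$, has $v$ vertices, then every formulation of $(X,Y)$ has order at least

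$$v\cdot\exp\big(-C_\varepsilon(\ln v)^{2/3+\varepsilon}\ln n\big) \tag{1.3}$$

in each of two cases:

(a) $X$ is *any* polytope with 0-1 vertices, and $Y=X$;

(b) $X=\{x\mid Ax=c,\ x\ge0\}$ is *any* nondegenerate polyhedron, with arbitrary real data, and $Y$ is an explicit polytope with $2n^2$ inequalities that depends only on $n$ and the rank of $A$.

When $\ln v\ge(\ln n)^4$, the bound (1.3) is $v^{1-o(1)}$. In these cases, if $X$ is bounded and $m$ is polynomial in $n$, not even semidefinite programming improves on the exponent of (1.2). The same lower bound holds for quadratic programming over any set of $v$ points of $\{0,1\}^n$. It also holds for the first boundedness condition of [7] on the cone over such a set. No complexity hypothesis is used. The results concern exact formulations that are independent of the objective; they are not bounds on the running time of arbitrary algorithms.

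Earlier lower bounds treat particular polytopes. Using the method of Yannakakis [19], the authors of [9] obtained $2^{\Omega(n)}$ for linear descriptions of $\operatorname{conv}\{xx^T\mid x\in\{0,1\}^n\}$, and [11] gives $1.5^n$. For the quadratic assignment polytope, which has $k!$ vertices, [3] gives the bound $2^{\Omega(k)}$ for linear descriptions. Special polytopes of dimension $v^{o(1)}$ that need $v^{1-o(1)}$ linear inequalities are constructed in [13].

For semidefinite descriptions of the cut polytope, Lee, Raghavendra and Steurer [14] proved the bound $2^{\Omega(n^{2/13})}$. Exponential semidefinite bounds have recently been obtained for the matching polytope [16] and for relaxations of constraint satisfaction problems [12]; see also [20]. As far as we know, none of these semidefinite results determines the exponent or applies to an arbitrary set of 0-1 points.

Several ideas below are borrowed. The use of a signed density together with a random choice of coordinates comes from [14]. Noise operators are central in [12] and [20], and Proposition 5 is an approximation result in that spirit, for which we claim no priority. Its induction follows the pattern of [5]. Proposition 3 is related to hashing against quantum side information [17], but it gives a bound in the semidefinite order and uses integer affine maps. It is this proposition that makes the result sharp and valid for every set of 0-1 points.

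Section 2 reduces the results to one statement about matrix factorizations. Section 3 develops the two tools, Section 4 proves the lower bound, and Section 5 contains examples.

**2. Some general properties of formulations.** The following fact is standard (see [19], [9], [10]).

PROPOSITION 1. *Let a nonempty set $\mathcal K$ have a description of order $r$. Then there are positive semidefinite matrices $\Phi(s)$ and $\Psi(\ell)$ of order $r+1$ such that $\ell(s)=\operatorname{Tr}\Phi(s)\Psi(\ell)$ for every $s\in\mathcal K$ and every affine function $\ell$ that is nonnegative on $\mathcal K$.*

Proof. Let $u_0$ be a relative interior point of $\mathcal S=\{u\mid G(u)\succeq0\}$. On the affine hull of $\mathcal S$, the kernel of $G(u)$ contains that of $G(u_0)$. Restrict $u$ to this affine hull and $G$ to the range of $G(u_0)$. Slater's condition then holds, so duality gives $\ell(\pi(u))=\operatorname{Tr}G(u)Z+\beta$ with $Z\succeq0$ and $\beta\ge0$. Take $\Psi(\ell)=Z\oplus\beta$ and $\Phi(s)=G(u)\oplus1$, where $u\in\mathcal S$ is any preimage of $s$. Pad with zeros if necessary. ∎

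Let $V\subset\{0,1\}^n$ be nonempty. By a *quadratic* we mean a real polynomial of degree at most 2. Let $r(V)$ be the least order of positive semidefinite matrices $\Phi(x)$ and $\Psi(f)$ such that

$$f(x)=\operatorname{Tr}\Phi(x)\Psi(f) \tag{2.1}$$

for every $x\in V$ and every quadratic $f$ that is nonnegative on $\{0,1\}^n$. Diagonal matrices show that $r(V)\le|V|$.

Let $Y_{n,t}$ be the polytope in the variables $w_i$ $(1\le i\le n)$ and $W_{ij}$ $(i<j)$ given by

$$0\le w_i\le1,\qquad\sum_iw_i=t,\qquad\max(0,w_i+w_j-1)\le W_{ij}\le\min(w_i,w_j).$$

The last inequalities are those of [15]. They force $W_{ij}=w_iw_j$ when $w$ is a 0-1 vector.

A nonempty polyhedron $\{x\in\mathbb R^n\mid Ax=c,\ x\ge0\}$ is *nondegenerate* if each vertex has exactly $t=n-\operatorname{rank}A$ zero coordinates. The *zero pattern* of a vertex is the indicator vector of these coordinates. It determines the vertex.

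PROPOSITION 2. *Each of the following has order at least $r(V)-1$:*

(i) *a description of $\operatorname{conv}\{(x,xx^T)\mid x\in V\}$;*

(ii) *a formulation of $(X,X)$, where $X=\operatorname{conv}V$;*

(iii) *a formulation of $(X,Y_{n,t})$, where $X$ is nondegenerate and $V$ is the set of zero patterns of its vertices;*

(iv) *a description of $\{Q\mid y^TQx\le0\text{ for all }x,y\in X_c\}$, where $X_c$ is the cone generated by the vectors $(1,x)$, $x\in V$.*

The set in (iv) is the one defined by the first boundedness condition of [7, Theorem 1] when both recession cones equal $X_c$.

Proof. Let $f(x)=f_0+p^Tx+x^TPx$ be nonnegative on $\{0,1\}^n$. Case (i) follows directly from Proposition 1.

For (ii), put

$$\ell(x,y)=f_0+p^Tx+y^TPx+M\sum_i(x_i+y_i-2x_iy_i).$$

For large $M$ this function is nonnegative on $V\times V$, and hence on $X\times X$. It is affine on $H(X,X)$, and $\ell(x,x)=f(x)$ for $x\in V$. Proposition 1 now gives (2.1).

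For (iii), let $\tilde f(w,W)$ be the affine function obtained from $f(w)$ by replacing $w_iw_j$ with $W_{ij}$ and $w_i^2$ with $w_i$. Put $\ell=\tilde f(w,W)+Mx^Tw$. Let $x$ be a vertex of $X$ and let $(w,W)\in Y_{n,t}$. The equation $x^Tw=0$ holds exactly when $w$ is the zero pattern of $x$, and then $\ell=f(w)\ge0$. Thus, for large $M$, the function $\ell$ is nonnegative at all pairs of vertices. Recession directions of $X$ are nonnegative vectors, so $\ell\ge0$ on $X\times Y_{n,t}$. Apply Proposition 1 again.

For (iv), write the function from (ii) as $\ell(x,y)=-(1,y)^TQ_f(1,x)$. Then $Q_f$ belongs to the set in question. For $x\in V$, the linear function $Q\mapsto-(1,x)^TQ(1,x)$ is nonnegative on that set and equals $f(x)$ at $Q_f$. Apply Proposition 1 and exchange the two factors. ∎

**3. Foundations of the lower bound.** We write $\|\cdot\|_q$ for the Schatten $q$-norm, so that $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. We use the following facts about symmetric matrices, with $q\ge1$ (see [6], and [2] for (M3)).

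(M1) If $0\preceq D\preceq E$ and $0\le\kappa\le1$, then $D^\kappa\preceq E^\kappa$.

(M2) If $-E\preceq D\preceq E$, or if $D$ is a principal submatrix of $E$, then $\|D\|_q\le\|E\|_q$. Also $\|TDT^T\|_q\le\|T\|_\infty^2\|D\|_q$ for any square matrix $T$.

(M3) If $D,E\succeq0$, then $\operatorname{Tr}(E^{1/2}DE^{1/2})^q\le\operatorname{Tr}E^qD^q$ (the Lieb–Thirring inequality).

The first tool turns a factorization of order noticeably below $|V|$ into a factorization on a small cube. The order does not decrease, but the new factors have small norms. For a quadratic $f$, let $\|f\|$ be the sum of the absolute values of its coefficients.

PROPOSITION 3. *There is an absolute constant $C_1$ with the following property. Let $n\ge2$, $V\subset\{0,1\}^n$, $v=|V|$, $r=r(V)$ and $g=\ln(v/r)$. Let $K\ge1$ be an integer with $g\ge C_1K\ln n$, and let $\Omega\subset\{0,1\}^K$ be nonempty.*

*Then there are numbers $\lambda_\zeta\ge0$ $(\zeta\in\Omega)$ with mean at least $1$, and positive semidefinite matrices $\Phi_\zeta$ and $\Psi'(f)$ of order $r$, such that*

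$$\operatorname{Tr}\Phi_\zeta\Psi'(f)=\lambda_\zeta f(\zeta),\qquad\Phi_\zeta\preceq I,\qquad\operatorname{Tr}\Psi'(f)\le\|f\|\exp\frac{C_1\ln n\,\ln v}{g} \tag{3.1}$$

*for every $\zeta\in\Omega$ and every quadratic $f$ that is nonnegative on $\mathbb Z^K$.*

Proof. Since $g\le n\ln2$, we have $K\le n$. By the minimality of $r$, the matrix $\sum_{x\in V}\Phi(x)$ is nonsingular. After a congruence we may assume that it equals $vI$. Then $\operatorname{Tr}\Psi(f)$ is the mean of $f$ over $V$, and the set

$$V'=\{x\in V\mid\operatorname{Tr}\Phi(x)\le2r\}$$

has at least $v/2$ elements.

*Step 1. A random affine function.* Put

$$H=20n^4,\qquad R=2n^2H+1,\qquad L=2R+1,\qquad\theta=4n/H^2.$$

Then $\theta L\le1/n$. Let $U=\xi_1-\xi_2+\xi_3-\xi_4$, where the $\xi_i$ are independent and uniform on $\{0,\dots,H-1\}$. Its characteristic function satisfies, for $|t|\le\pi$,

$$0\le\varphi(t)=\Big(\frac{\sin(Ht/2)}{H\sin(t/2)}\Big)^4\le\min\Big(1,\frac{\pi^4}{H^4t^4}\Big).$$

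Let $\alpha_1,\dots,\alpha_n$ be independent, each a sum of $n$ independent copies of $U$. Let $\beta$ be independent of them and uniform on $\{-R,\dots,R\}$. Put $z(x)=\alpha^Tx-\beta$. For $x\in\{0,1\}^n$ we have $|\alpha^Tx|\le R-1$. Hence $|z(x)|\le L$, and $z(x)$ takes each of the values 0 and 1 with probability $1/L$.

For integers $z$, define the real function

$$\gamma(z)=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{it}-1)\big(1-(1-\varphi(t))^n\big)e^{-itz}\,dt .$$

It satisfies $|\gamma(z)|\le\frac n{2\pi}\int|t|\varphi(t)\,dt\le\pi n/H^2\le\theta$. Writing $\mathbf 1_k$ for the indicator of the integer $k$, put

$$u_0=\mathbf 1_0+\theta+\gamma/2,\qquad u_1=\mathbf 1_1+\theta-\gamma/2,\qquad u=\frac{u_0+u_1}2,\qquad u^*=\frac{u_1-u_0}2 .$$

Then, for $k=0,1$,

$$\mathbf 1_k\le u_k\le2,\qquad\theta\le u\le1,\qquad|u^*|\le1,\qquad\mathbb E\,u(z(x))\le\frac{1+1/n}{L}. \tag{3.2}$$

For every integer $k$,

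$$|\mathbb E\,u^*(\alpha_1+k)|=\Big|\frac1{4\pi}\int_{-\pi}^{\pi}(e^{it}-1)(1-\varphi)^n\varphi^ne^{-itk}\,dt\Big|\le4^{-n}.$$

If $x\ne x'$ are 0-1 vectors, then some $\alpha_i$ occurs in exactly one of $z(x)$ and $z(x')$. Averaging first over that $\alpha_i$ gives $|\mathbb E\,u^*(z(x))u^*(z(x'))|\le4^{-n}$. Bounding the row sums, we conclude that

$$\big(\mathbb E\,u^*(z(x))\,u^*(z(x'))\big)_{x,x'\in V'}\preceq2I. \tag{3.3}$$

*Step 2. Comparison of weighted sums.* Let $z_1,\dots,z_K$ be independent copies of $z$. Put

$$\eta=vL^{-K},\qquad\delta=2r(2L)^K/v,\qquad q=\frac{g}{2\ln(n/\theta^2)}.$$

If $C_1$ is large enough, then $4\delta\le e^{-g/2}$ and $q\ge2$. In particular,

$$(2\delta)^{1/q}\theta^{-2}\le1/n. \tag{3.4}$$

Fix $\zeta\in\Omega$. For $0\le j\le K$, define

$$M_j=\eta I+\sum_{x\in V'}\Phi(x)\prod_{i\le j}u_{\zeta_i}(z_i(x))\prod_{i>j}u(z_i(x)).$$

The matrix $M=M_0$ does not depend on $\zeta$. For $E\succ0$, write $|D|_E=\|E^{-1/2}DE^{-1/2}\|_q$. By (M2), the relation $E'\preceq cE$ implies $|D|_E\le c|D|_{E'}$. We claim that

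$$\mathbb E\,|M_j-M_{j-1}|_M^q\le2\delta\,\theta^{-2q}\;\mathbb E\,|M_{j-1}|_M^q. \tag{3.5}$$

Let $M'$ and $M''$ be obtained from $M$ and $M_{j-1}$, respectively, by deleting the factor $u(z_j(x))$ from each summand. Neither depends on $z_j$. By (3.2),

$$M\preceq M'\preceq\theta^{-1}M,\qquad M''\preceq\theta^{-1}M_{j-1}. \tag{3.6}$$

Write $M''=\eta I+\sum_x\mu(x)\Phi(x)$, where $0\le\mu(x)\le2^K$, and put

$$C(x)=\mu(x)\,M''^{-1/2}\Phi(x)M''^{-1/2},\qquad J=\sum_{x\in V'}u^*(z_j(x))\,C(x).$$

Then $M_j-M_{j-1}=\pm M''^{1/2}JM''^{1/2}$. We have $\sum_xC(x)\preceq I$, so $\|J\|_\infty\le1$. We also have $0\preceq C(x)\preceq(2^{K+1}r/\eta)I=\delta I$. Let $\mathbb E_j$ denote expectation over $z_j$ alone. By (3.3),

$$\mathbb E_jJ^2\preceq2\sum_xC(x)^2\preceq2\delta I.$$

Put $T=M'^{-1/2}M''^{1/2}$ and $|J|=(J^2)^{1/2}$. Using (M2), (M3) and $|J|^q\preceq J^2$, we obtain

$$|M_j-M_{j-1}|_{M'}^q=\|TJT^T\|_q^q\le\big\|T|J|T^T\big\|_q^q\le\operatorname{Tr}\big((T^TT)^qJ^2\big).$$

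Since $T$ does not depend on $z_j$, it follows that

$$\mathbb E_j|M_j-M_{j-1}|_{M'}^q\le2\delta\operatorname{Tr}(T^TT)^q=2\delta\,|M''|_{M'}^q.$$

By (3.6), for every value of $z_j$ we have $|\cdot|_M\le\theta^{-1}|\cdot|_{M'}$ and $|M''|_{M'}\le|M''|_M\le\theta^{-1}|M_{j-1}|_M$. This proves (3.5).

Now $|M_0|_M^q=r$. Minkowski's inequality, (3.4) and (3.5) therefore give

$$\mathbb E\,|M_K|_M^q\le(1+1/n)^{Kq}r\le e^qr.$$

Put $\Gamma=ev^{1/q}$. Call an outcome *good* if $M_K\preceq\Gamma M$ for every $\zeta\in\Omega$. By Markov's inequality and $4\delta\le1$, an outcome fails to be good with probability at most $2^Kr/v\le L^{-K}/8$.

*Step 3. Choice of an outcome.* Write $\mathbf z=(z_1,\dots,z_K)$ and $V_\zeta=\{x\in V'\mid\mathbf z(x)=\zeta\}$. Let $\bar v$ be the mean of $|V_\zeta|$ over $\zeta\in\Omega$, and put

$$w=\eta+\sum_{x\in V'}\prod_iu(z_i(x)).$$

We have $\mathbb E\bar v=|V'|L^{-K}\ge\eta/2$, and $\mathbb Ew\le4\eta$ by (3.2). Since $\bar v\le v$,

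$$\mathbb E\big(\bar v\,\mathbf 1_{\rm good}-w/16\big)\ge\eta/2-\eta/8-\eta/4>0.$$

Fix a good outcome with $\bar v\ge w/16$, and define

$$\lambda_\zeta=\frac{16|V_\zeta|}{w},\qquad\Phi_\zeta=\frac1\Gamma\sum_{x\in V_\zeta}M^{-1/2}\Phi(x)M^{-1/2},\qquad\Psi'(f)=\frac{16\Gamma}{w}M^{1/2}\Psi(f\circ\mathbf z)M^{1/2}.$$

The matrix $\Psi(f\circ\mathbf z)$ exists because $\mathbf z$ is an integer affine map.

The equation in (3.1) follows from (2.1). Next, $\sum_{x\in V_\zeta}\Phi(x)\preceq M_K\preceq\Gamma M$, so $\Phi_\zeta\preceq I$. Finally,

$$\operatorname{Tr}M\Psi(f\circ\mathbf z)\le w\max_{x\in V}f(\mathbf z(x))\le wL^2\|f\|.$$

Thus $\operatorname{Tr}\Psi'(f)\le16\Gamma L^2\|f\|$. As $g\le\ln v$, we have $\ln(16\Gamma L^2)=O(\ln n\,\ln v/g)$ with an absolute constant. ∎

The second tool shows that, after noise is applied, a positive semidefinite matrix function has a square root with rapidly decreasing Fourier coefficients. We begin with one variable.

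PROPOSITION 4. *Let $0<\kappa\le1$, $p=1+\kappa$ and $\rho=\kappa/576$. Let $P_t=P_0+tD$ be positive semidefinite for $|t|\le1$. Then there is a positive semidefinite block matrix $G=(G_{ik})_{i,k\in\{0,1\}}$ such that*

$$\sum_{i,k}(\sigma/3)^{i+k}G_{ik}=P_{\sigma\rho}\quad(\sigma=\pm1),\qquad\operatorname{Tr}G^p\le\tfrac12\big(\operatorname{Tr}P_1^p+\operatorname{Tr}P_{-1}^p\big).$$

Proof. Restricting to the range of $P_0$, we may assume that $P_t\succ0$ for $|t|<1$. Put

$$R_t=P_t^{1/2},\qquad E_0=\frac{R_\rho+R_{-\rho}}2,\qquad E_1=\frac{R_\rho-R_{-\rho}}2,\qquad G=\begin{bmatrix}E_0\\3E_1\end{bmatrix}\begin{bmatrix}E_0&3E_1\end{bmatrix}.$$

The required identity is $(E_0+\sigma E_1)^2=P_{\sigma\rho}$.

Since $E_0^2+E_1^2=P_0$, we have $E_1^2\preceq P_0$, and the nonzero eigenvalues of $G$ are those of $P_0+8E_1^2$. Put $h(t)=\operatorname{Tr}P_t^p$. By (M1),

$$\operatorname{Tr}G^p-h(0)=p\int_0^8\operatorname{Tr}\big((P_0+sE_1^2)^\kappa E_1^2\big)\,ds\le144\operatorname{Tr}P_0^\kappa E_1^2. \tag{3.7}$$

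We have $E_1=\frac12\int_{-\rho}^\rho\dot R_t\,dt$, where the dot denotes the derivative in $t$. For $|t|\le\frac12$ we have $P_0\preceq2P_t$, and so $P_0^\kappa\preceq2P_t^\kappa$. By the Cauchy–Schwarz inequality,

$$\operatorname{Tr}P_0^\kappa E_1^2=\|P_0^{\kappa/2}E_1\|_2^2\le\frac\rho2\int_{-\rho}^\rho\operatorname{Tr}P_0^\kappa\dot R_t^2\,dt\le\rho\int_{-\rho}^\rho\operatorname{Tr}P_t^\kappa\dot R_t^2\,dt. \tag{3.8}$$

Work in an eigenbasis of $P_t$, with eigenvalues $s_i>0$. The formula for the derivative of a matrix function [6, Chapter V] gives

$$(\dot R_t)_{ik}=\frac{D_{ik}}{\sqrt{s_i}+\sqrt{s_k}},\qquad h''(t)=p\sum_{i,k}D_{ik}^2\,\frac{s_i^\kappa-s_k^\kappa}{s_i-s_k}.$$

The last quotient means $\kappa s_i^{\kappa-1}$ when $s_i=s_k$, and it is always at least $\kappa\max(s_i,s_k)^{\kappa-1}$. Hence $h''\ge0$ and

$$\operatorname{Tr}P_t^\kappa\dot R_t^2\le\sum_{i,k}D_{ik}^2\max(s_i,s_k)^{\kappa-1}\le h''(t)/\kappa. \tag{3.9}$$

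Combining (3.7)–(3.9), we get

$$\operatorname{Tr}G^p-h(0)\le\frac14\int_{-\rho}^\rho h''(t)\,dt\le\frac12\int_{-1}^1(1-|t|)h''(t)\,dt=\frac{h(1)+h(-1)}2-h(0).\qquad∎$$

From now on $\sigma$ is uniform on $\{-1,1\}^\nu$, and $\chi_T(\sigma)=\prod_{i\in T}\sigma_i$. The *noise operator* is the linear map given by $\mathcal N_\rho\chi_T=\rho^{|T|}\chi_T$. It averages a function over independent changes of sign, each made with probability $(1-\rho)/2$. In particular, it preserves means and does not increase the $L^1$ norm.

PROPOSITION 5. *Let $\nu\ge3$ and $\rho=1/(576\ln\nu)$. Let $P(\sigma)$ be positive semidefinite matrices of order $r$ with $\operatorname{Tr}P(\sigma)\le\Lambda$. Then there is a function $\psi=\sum_T\chi_T\psi_T$, whose values are matrices with $r$ rows, such that*

$$\mathcal N_\rho P=\psi\psi^T,\qquad\sum_T\|\psi_T\|_2^2\le\Lambda,\qquad\sum_{|T|=j}\|\psi_T\|_2^2\le r\Lambda\,3^{-j}\quad(j\ge0).$$

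Proof. Fix $\kappa=1/\ln\nu$ and $p=1+\kappa$. We first construct a positive semidefinite block matrix $G=(G_{TT'})$, indexed by sets of variables, such that

$$\mathcal N_\rho P=\sum_{T,T'}3^{-|T|-|T'|}\chi_T\chi_{T'}G_{TT'},\qquad\operatorname{Tr}G^p\le\mathbb E\operatorname{Tr}P(\sigma)^p. \tag{3.10}$$

We use induction on the number of variables, keeping $\kappa$ and $\rho$ fixed. With no variables, take $G=P$. Otherwise, setting the last variable equal to $1$ and to $-1$ gives two block matrices by induction. Apply Proposition 4 with these as $P_1$ and $P_{-1}$. The identity in (3.10) is linear in $G$, so the resulting matrix has both properties.

Factor $G$ as $G_{TT'}=Z_TZ_{T'}^T$ and put $\psi_T=3^{-|T|}Z_T$. Then $\mathcal N_\rho P=\psi\psi^T$, and Parseval's identity gives $\sum_T\|\psi_T\|_2^2=\mathbb E\operatorname{Tr}P\le\Lambda$.

The principal submatrix of $G$ belonging to the sets of size $j$ has order at most $r\nu^j$. Its Schatten $p$-norm is at most $\|G\|_p\le\Lambda$. By Hölder's inequality, its trace is at most $(r\nu^j)^\kappa\Lambda\le re^j\Lambda$. Multiplying by $9^{-j}$ gives the last assertion. ∎

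**4. The lower bound for problem BLP.**

THEOREM 1. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge2$ and every set $V\subset\{0,1\}^n$ with $v\ge1$ elements,*

$$r(V)\ge v\cdot\exp\big(-C_\varepsilon(\ln v)^{2/3+\varepsilon}\ln n\big).$$

Proof. We may assume that $\varepsilon<1/3$. Put $\omega=\ln v$ and $r=r(V)$. Bounded values of $\omega$ are covered by the choice of $C_\varepsilon$. It therefore suffices to derive a contradiction, for large $\omega$, from

$$g=\ln(v/r)\ge\omega^{2/3+\varepsilon}\ln n. \tag{4.1}$$

All asymptotic estimates below refer to $\omega\to\infty$ and are uniform in $n$ and $V$.

Choose $N=2^h$ with $\omega^{1/3+\varepsilon/2}\le N<2\omega^{1/3+\varepsilon/2}$, and put

$$d=\lceil\omega^{1/3}\rceil,\qquad m=d\lceil\ln^4\omega\rceil,\qquad\nu=mN^2,\qquad\rho=\frac1{576\ln\nu}.$$

Then $2d<m\le N^2$, and $\rho$ is of order $1/\ln\omega$.

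*Step 1. A family of selections.* Let $\mathbb F$ be the field with $N^2$ elements, and fix distinct $t_1,\dots,t_m\in\mathbb F$. Index the $\nu$ coordinates of $\sigma$ by $\{1,\dots,m\}\times\mathbb F$. Each polynomial $s$ over $\mathbb F$ of degree at most $d$ defines a *selection*

$$S=\{(j,s(t_j))\mid1\le j\le m\}.$$

There are $N^{2d+2}$ selections, and $\mathbb E_S$ denotes the mean over them.

By interpolation, any $d+1$ of the values $s(t_j)$ are independent and uniform. Let $T$ be a set of coordinates, of which $n_j$ have first index $j$. A union bound gives

$$\Pr_S(|T\cap S|>d)\le\sum_{j_0<\dots<j_d}\ \prod_{i=0}^d\frac{n_{j_i}}{N^2}\le\frac{(|T|/N^2)^{d+1}}{(d+1)!}.$$

Since $N^2d\ge\omega^{1+\varepsilon}$, it follows that

$$\Pr_S(|T\cap S|>d)\le(2e\omega^{-\varepsilon})^d\qquad\text{whenever }|T|\le2\omega. \tag{4.2}$$

Put $F_S(\sigma)=\rho m/2-\sum_{i\in S}\sigma_i$. Call $\sigma$ *admissible* if $F_S(\sigma)\ge0$ for every selection $S$. By Hoeffding's inequality, for some constant $c>0$,

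$$\Pr(\sigma\text{ is not admissible})\le N^{2d+2}e^{-\rho^2m/8}\le e^{-cd\ln^2\omega}. \tag{4.3}$$

*Step 2. Encoding by quadratics.* Identify $\mathbb F$ linearly with $\mathbb F_2^h\times\mathbb F_2^h$. Consider a Boolean circuit whose inputs are the $2h(d+1)$ bits of the coefficients of $s$. It first computes the bits of all the values $s(t_j)$, each of which is a parity of input bits. For each $j$ and each $i\in\mathbb F_2^h$, it then computes two bits $z'_{ji}$ and $z''_{ji}$. These indicate, respectively, that the first and the second half of $s(t_j)$ equals $i$.

On 0-1 variables, the equation $z_1+z_2=z_3+2z_4$ makes $z_3$ the parity and $z_4$ the conjunction of $z_1$ and $z_2$. The equation $z_1+z_2=1$ expresses negation. The circuit thus becomes a system of at most $K$ such equations in $K$ variables, where

$$2mN\le K=O(mh^2d+mhN)=o(\omega^{2/3+\varepsilon}). \tag{4.4}$$

The set $\Omega$ of its 0-1 solutions is in one-to-one correspondence with the selections.

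Let $\Pi(z)$ be the sum of $\sum_iz_i(z_i-1)$ and the squared residuals of the equations. On $\mathbb Z^K$ we have $\Pi=0$ on $\Omega$ and $\Pi\ge1$ elsewhere. Also $\sum_iz_i^2\le K+2\Pi(z)$. Define

$$f_\sigma(z)=\frac{\rho m}2-\sum_j\sum_{i,k}\sigma_{(j,(i,k))}\,z'_{ji}z''_{jk}+K^2\Pi(z).$$

At the point of $\Omega$ corresponding to $S$, this equals $F_S(\sigma)$. At an integer point outside $\Omega$, the middle term has modulus at most $\frac N2\sum_iz_i^2\le K^2\Pi(z)$. Hence $f_\sigma$ is nonnegative on $\mathbb Z^K$ whenever $\sigma$ is admissible. Moreover, $\|f_\sigma\|=O(K^3)$.

By (4.1) and (4.4), Proposition 3 applies. Index its numbers and matrices by selections. Put $P(\sigma)=\Psi'(f_\sigma)$ for admissible $\sigma$, and $P(\sigma)=0$ otherwise. Since $C_1\omega^{1/3-\varepsilon}+O(\ln K)\le d$, we obtain

$$\operatorname{Tr}\Phi_SP(\sigma)=\lambda_SF_S(\sigma)\mathbf 1_{\rm adm}(\sigma),\qquad\Phi_S\preceq I,\qquad\operatorname{Tr}P(\sigma)\le e^d,\qquad\mathbb E_S\lambda_S\ge1. \tag{4.5}$$

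*Step 3. A negative average.* Put

$$D_S=\sum_{T\subset S,\ |T|\le2d}\chi_T,\qquad\Theta=\mathbb E_S\,\mathbb E_\sigma\big[D_S\operatorname{Tr}(\Phi_S\,\mathcal N_\rho P)\big].$$

If $\phi$ is a polynomial of degree at most $2d$ in the variables of $S$, then

$$\mathbb E_\sigma D_S\phi=\phi(1,\dots,1). \tag{4.6}$$

Also

$$|D_S|\le\Delta:=\Big(\frac{em}{2d}\Big)^{2d}=e^{O(d\ln\ln\omega)}.$$

By (4.6), $\mathbb E_\sigma D_S\,\mathcal N_\rho F_S=\rho m/2-\rho m=-\rho m/2$, which tends to $-\infty$. By (4.3) and $|F_S|\le2m$, replacing $F_S$ with $F_S\mathbf 1_{\rm adm}$ changes this value by at most $2m\Delta e^{-cd\ln^2\omega}=o(1)$. Thus (4.5) gives

$$\Theta\le-1. \tag{4.7}$$

*Step 4. The same average is almost nonnegative.* Apply Proposition 5 with $\Lambda=e^d$. For each $S$, write

$$\Phi_S^{1/2}\psi=\psi_S'+\psi_S'',$$

where $\psi'_S$ collects the Fourier terms with $|T\cap S|\le d$ and $\psi''_S$ collects the rest. Then

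$$\operatorname{Tr}(\Phi_S\,\mathcal N_\rho P)=\|\psi_S'+\psi_S''\|_2^2 .$$

For fixed values of the variables outside $S$, the function $\|\psi'_S\|_2^2$ is a nonnegative polynomial of degree at most $2d$ in the variables of $S$. By (4.6),

$$\mathbb E_\sigma D_S\|\psi'_S\|_2^2\ge0 .$$

Since $\Phi_S\preceq I$, both $\mathbb E_\sigma\|\psi'_S\|_2^2$ and $\mathbb E_\sigma\|\psi''_S\|_2^2$ are at most $e^d$. Expanding the square and applying the Cauchy–Schwarz inequality, we get

$$\Theta\ge-3\Delta\,e^{d/2}\big(\mathbb E_S\mathbb E_\sigma\|\psi''_S\|_2^2\big)^{1/2}.$$

By Parseval's identity, (4.2), Proposition 5 and $r\le e^\omega$,

$$\mathbb E_S\mathbb E_\sigma\|\psi''_S\|_2^2\le\sum_T\|\psi_T\|_2^2\,\Pr_S(|T\cap S|>d)\le e^d(2e\omega^{-\varepsilon})^d+e^{d+\omega}\sum_{j>2\omega}3^{-j}.$$

The last term is at most $2e^{d-\omega}$, and $d\ln\omega=o(\omega)$. The right-hand side is therefore at most $e^{-(\varepsilon-o(1))d\ln\omega}$. Consequently,

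$$\Theta\ge-e^{-(\varepsilon/2-o(1))d\ln\omega}>-1,$$

which contradicts (4.7). ∎

THEOREM 2. *Let $\varepsilon>0$ and $n\ge2$. With a constant $C_\varepsilon$ depending only on $\varepsilon$, the number* (1.3) *is a lower bound for the order of:*

(i) *every description of $\operatorname{conv}\{(x,xx^T)\mid x\in V\}$, for any $V\subset\{0,1\}^n$ with $v$ elements;*

(ii) *every formulation of $(X,X)$, for any 0-1 polytope $X\subset\mathbb R^n$ with $v$ vertices;*

(iii) *every formulation of $(X,Y_{n,t})$, for any nondegenerate $X=\{x\in\mathbb R^n\mid Ax=c,\ x\ge0\}$ with $v$ vertices, where $t=n-\operatorname{rank}A$;*

(iv) *every description of the set of matrices $Q$ with $y^TQx\le0$ on $X_c\times X_c$, where $X_c$ is the cone generated by $\{1\}\times V$ and $V$ is as in* (i).

Proof. By Proposition 2, each order is at least $\max(1,r(V)-1)\ge r(V)/2$. Apply Theorem 1. For $v\ge2$ the factor 2 is absorbed in $C_\varepsilon$, and the case $v=1$ is trivial. ∎

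COROLLARY 1. *Consider any sequence of pairs $(X,Y)$ as in* (ii) *or* (iii) *such that $X$ is bounded, $Y$ is given by $n^{O(1)}$ inequalities, $v\to\infty$ and $\ln v\ge(\ln n)^4$. Then the least order of a semidefinite formulation and the least order of a linear formulation are both $v^{1+o(1)}$.*

Proof. The upper bound is (1.2). For the lower bound take $\varepsilon=1/24$, so that $(\ln v)^{2/3+\varepsilon}\ln n\le(\ln v)^{23/24}$. ∎

**5. Examples.** Below, $\varepsilon>0$ is arbitrary and the implied constants depend on it.

Example 1. Let $X=Y$ be the polytope of doubly stochastic $k\times k$ matrices. Here $n=k^2$ and $v=k!$. The least order of a formulation lies between

$$k!\,\exp\big(-O(k^{2/3+\varepsilon})\big)\qquad\text{and}\qquad(k^2+1)\,k!.$$

By Theorem 2(i), the same lower bound holds for the quadratic assignment polytope. Likewise, quadratic optimization over the spanning trees of the complete graph on $k$ nodes needs order at least $k^{k-2}\exp(-O(k^{2/3+\varepsilon}))$.

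Example 2. For $X=Y=[0,1]^n$, every formulation has order at least $2^{n-O(n^{2/3+\varepsilon})}$. By Theorem 2(i) and the linear isomorphism in [8], the same bound holds for descriptions of the cut polytope of the complete graph on $n+1$ nodes.

Example 3. Let $X=Y=[0,1]^{n+1}$, and let $\mathcal K$ be the set of objectives (1.1) for which the vertex $(0,0)$ is optimal. At this vertex Altman's condition, as given in [7, Theorem 4], reads $a\le0$, $b\le0$, $Q\le0$. We show that every exact description of $\mathcal K$ has order at least $2^{n-O(n^{2/3+\varepsilon})}$.

Write $x=(x_0,x')$ and $y=(y_0,y')$. With $f$ as in the proof of Proposition 2, define $F_f$ by

$$-F_f=f_0x_0y_0+y_0p^Tx'+y'^TPx'+M\sum_{i=0}^n(x_i+y_i-2x_iy_i)+M\sum_{i=1}^nx_i(1-y_0).$$

At a pair of vertices, both sums vanish only when $x=y$ and either $x=0$ or $x_0=1$. The right-hand side then equals $0$ or $f(x')$. Hence $F_f\in\mathcal K$ for large $M$.

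For $x'\in\{0,1\}^n$, the linear function $F\mapsto-F((1,x'),(1,x'))$ is nonnegative on $\mathcal K$ and equals $f(x')$ at $F_f$. Proposition 1 and Theorem 1 give the bound.

Remark 1. Some assumption on $Y$ is necessary in Theorem 2. If $Y$ is a simplex and $X$ is a polytope with few facets, then (1.2) with the two blocks exchanged is small, however many vertices $X$ has.

Remark 2. We have not determined the least order for an arbitrary pair of different polytopes, or for a degenerate $X$ whose vertices are not 0-1 vectors. The bound (1.3) also gives no information when $\ln v=O(\ln^3n)$.

**References**

[1] M. Altman, *Bilinear programming*, Bull. Acad. Polon. Sci., Sér. Sci. Math. Astronom. Phys. 16 (1968), p. 741-746.

[2] H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. 19 (1990), p. 167-170.

[3] P. Aurora and H. R. Tiwary, *On the complexity of some facet-defining inequalities of the QAP-polytope*, arXiv:2010.06401 (2020).

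[4] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math. 89 (1998), p. 3-44.

[5] A. Ben-Aroya, O. Regev and R. de Wolf, *A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs*, Proc. 49th FOCS (2008), p. 477-486.

[6] R. Bhatia, *Matrix analysis*, Springer, New York 1997.

[7] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17, no. 3 (1982).

[8] C. De Simone, *The cut polytope and the Boolean quadric polytope*, Discrete Math. 79 (1990), p. 71-75.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM 62 (2015), article 17.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), p. 248-264.

[11] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom. 53 (2015), p. 397-401.

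[12] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300 (2026).

[13] M. Kwan, L. Sauermann and Y. Zhao, *Extension complexity of low-dimensional polytopes*, arXiv:2006.08836 (2020).

[14] J. R. Lee, P. Raghavendra and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. 47th STOC (2015), p. 567-576.

[15] G. P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I*, Math. Programming 10 (1976), p. 147-175.

[16] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint (2026), github.com/openai/math.

[17] R. Renner and R. König, *Universally composable privacy amplification against quantum adversaries*, Proc. 2nd TCC (2005), p. 407-425; for the classical case see [18].

[18] R. Impagliazzo, L. A. Levin and M. Luby, *Pseudo-random generation from one-way functions*, Proc. 21st STOC (1989), p. 12-24.

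[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. 43 (1991), p. 441-466.

[20] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578 (2026).

**SUMMARY**

Let $X\subset\mathbb R^n$, $n\ge2$, be any 0-1 polytope with $v$ vertices. We prove that every exact semidefinite formulation of bilinear programming over $X\times X$, independent of the objective, has order at least $v\exp(-C_\varepsilon(\ln v)^{2/3+\varepsilon}\ln n)$ for each $\varepsilon>0$. The same bound holds for any nondegenerate polyhedron in standard form paired with an explicit polytope having $2n^2$ inequalities, and for quadratic programming over any $v$ points of $\{0,1\}^n$. For these bilinear programs, when the blocks are bounded, the second has polynomially many inequalities and $\ln v\ge(\ln n)^4$, the linear program obtained by listing the vertices of the first block is optimal up to a factor $v^{o(1)}$.
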